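\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,fullpage,enumitem,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Resp}{\mathcal{S}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Neutral}{\varnothing}
\newcommand{\VH}{V^{\textnormal{human}}}
\newcommand{\VA}{V^{\textnormal{auto}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{When Algorithmic Recommendations \\ Can Achieve Human--AI Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

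\begin{document}
\maketitle

\begin{abstract}
A human and an algorithm with different information could often do better together than either does alone. However, the algorithm typically passes on only a recommendation, and the human's reaction depends on the rule behind it. In this article, we characterize when recommendations can turn complementary information into complementary performance. We consider a decision-maker who responds optimally and allow any dependence between her information and the algorithm's. Suppose that pooling all information would beat the better of the two agents by $\gamma$. If responses are monotone in the sense of instrumental variables, the worst-case gain from the best $k$-valued recommendation is $(k-2+o(1))\,\gamma/(2\ln(1/\gamma))$ as $\gamma\to0$. Two values thus guarantee nothing, while three lose only a logarithmic factor. Beyond monotonicity, the answer is governed by the Vapnik--Chervonenkis dimension $d$ of her responses across rules. For fixed $d$, about $\varepsilon^{-d}$ values suffice to come within $\varepsilon$ of full information, and this exponent is optimal. On a class of problems closed under garbling and taking subpopulations, three values guarantee complementarity if and only if $d$ is bounded, and otherwise no fixed number does. Finally, for fixed $d$, a near-optimal rule can be learned by deploying polynomially many rules, without assuming that responses are invariant across them.
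\end{abstract}

\section{Introduction}

Much of what an algorithm knows never reaches the person who decides. A screening tool may read thousands of features of an application and then tell a manager to hire, tell her not to hire, or stay silent. The manager combines this advice with an interview that the tool never saw. The arrangement is meant to outperform both the manager and the tool, but on average such teams do not \citep{vaccaro}.

\citet{ms} propose a causal framework for this design problem. They treat a three-valued recommendation as an instrument for a binary decision, and assume that responses are monotone as in \citet{ia}. They also stress that the response to a recommendation depends on the whole rule that produces it. Their maximin rule guarantees a gain over the unassisted human, but not over the algorithm, and their experimental strategy assumes the dependence on the rule away. This leaves a basic question open even for a decision-maker who uses her information optimally. If the two agents hold complementary information, does \emph{any} simple recommendation realize a meaningful part of it?

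This article answers that question. We let $\gamma$ be the amount by which a decision based on both agents' information would beat the better agent. We then ask how much of $\gamma$ a recommendation can guarantee, however rich and however strongly dependent the two sources of information are. Section~\ref{sec:setup} sets up the model.

In Section~\ref{sec:mon}, we show that monotonicity across all rules is enough to guarantee complementarity. Some three-valued rule beats both agents by at least $\gamma/(4\ln(2e/\gamma))$. For $k$ values we determine the worst case up to a factor $1+o(1)$. It is proportional to $k-2$, so the option to withhold a recommendation is what first makes a guarantee possible.

In Section~\ref{sec:dim}, we drop monotonicity and obtain our main result. We define the \emph{response dimension} as the Vapnik--Chervonenkis (VC) dimension of the decision-maker's potential decisions as the rule varies. It is at most one under monotonicity. We show that it determines, up to logarithmic factors, the worst-case rate at which coarse recommendations approach full information. We also show that bounding it is necessary and sufficient for a guarantee of complementarity.

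Finally, in Section~\ref{sec:data}, we show that the same quantity bounds the number of rules a designer must try. Two rounds of intent-to-treat comparisons find a nearly optimal rule, although the private information is never observed and every rule changes behavior.

Our work joins a theoretical literature on complementarity. \citet{donahue}, \citet{amin}, and \citet{byun} relate it to the pattern of the agents' errors and the overlap of their information. \citet{peng} show that calibration alone does not deliver it, and \citet{collina} aggregate information through a conversation of many rounds. \citet{aybas} bound the value of an additional message in persuasion. On the learning side, \citet{amw} assume that a scalar statistic of the disclosed signal determines human accuracy. \citet{vt} learn to persuade a privately informed receiver, with regret polynomial in the numbers of states and private signals. Our bounds concern a single message and involve neither of these numbers.

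The closest mathematical results are in one-way communication complexity. \citet{knr} show that VC dimension governs the length of a message when the two parties' inputs are independent. Their bound fails for dependent inputs, and its extensions pay for the mutual information between the inputs \citep{jz,bgk}. We show that this cost disappears when the dimension is computed over responses to \emph{pooled} cases. The key step is a bound for convex cones that plays the role of total sensitivity in \citet{ls}. We prove it by a random selection of the kind used for restricted invertibility \citep{bt}.

We also borrow three ideas. First, our representation of monotone responses is a finite version of results on latent indices \citep{vytlacil} and aggregate single crossing \citep{qs,kcw}. Second, logarithmic losses of a similar form arise when quantizing to preserve mutual information or Hellinger distance \citep{bhatt,pensia}. Third, our experiments extend the splitting of messages into pairs of states in \citet{kcw}, and combine it with the strategy of partitioning a sample and then extending the partition \citep{ggr}.

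\section{A Model of Recommendations with Optimal Responses}
\label{sec:setup}

We use the setup of \citet{ms}, and specify how potential decisions depend on the rule.

\subsection{Treatment Choice and Potential Decisions}

A decision $D\in\{0,1\}$ leads to the outcome $Y=Y(D)$. The algorithm observes $X$. The decision-maker observes $U$, which we call her type. Their supports $\X$ and $\U$ are finite but arbitrarily large. An \emph{environment} is a joint distribution of $(X,U,Y(0),Y(1))$ with integrable outcomes. We write $\tau^*(X,U)=\E[Y(1)-Y(0)\mid X,U]$ and choose units so that
\[
\E|\tau^*(X,U)|\le1.
\]

A rule $f$ generates a recommendation $R$ from $X$ and independent noise. The \emph{meaning} of a value $r$ is the distribution $\mu_r$ of $X$ given $R=r$. For any distribution $\mu$ on $\X$, define vectors in $\R^{\U}$ and a set of types by
\[
g_x(u)=\P(U{=}u\mid X{=}x)\,\tau^*(x,u),\qquad
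g_\mu=\sum_x\mu(x)g_x,\qquad
S(\mu)=\{u:g_\mu(u)>0\}.
\]
The sign of $g_{\mu_r}(u)$ is that of the expected treatment effect given $R=r$ and $U=u$. We write $g(S)=\sum_{u\in S}g(u)$, use $\|\cdot\|$ for the $\ell_1$ norm, and denote positive and negative parts by $g^+$ and $g^-$.

\begin{asm}[Optimal response]
\label{asm:opt}
The potential decisions under rule $f$ are $D_f(r)=\Ind[U\in S(\mu_r)]$.
\end{asm}

We maintain this assumption except in Section~\ref{sec:mis}. It separates the limits of recommendations from the limits of those who read them.

\subsection{Potential and Achievable Complementarity}

The value of a rule is $V(f)=\E[Y(D)-Y(0)]$. The best value among rules with at most $k$ values is
\begin{equation}
\label{eq:menu}
V_k=\max_{S_1,\dots,S_k\subseteq\U}\E\Big[\max_r g_X(S_r)\Big].
\end{equation}
Indeed, any rule has value $\E[g_X(S(\mu_R))]$, which is at most the right-hand side. Conversely, given a \emph{menu} $S_1,\dots,S_k$, the algorithm can send an index $r$ that maximizes $g_X(S_r)$. The decision-maker then does at least as well as if she treated on $S_r$.

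The unassisted human, the automated decision, and an oracle who sees both $X$ and $U$ obtain
\[
\VH=V_1,\qquad \VA=\E\big[g_X(\U)^+\big],\qquad V^*=\E\|g_X^+\|.
\]
We define \emph{potential} and \emph{achievable complementarity} as
\[
\gamma=V^*-\max\{\VH,\VA\},\qquad \gamma_k=V_k-\max\{\VH,\VA\}.
\]
Recommendations in $\{0,\Neutral,1\}$, where $\Neutral$ stands for silence, correspond to $k=3$.

\begin{exm}[Hiring]
\label{exm:hire}
Let $Y(0)=0$, and let $Y(1)$ be $1$ for a good applicant and $-1$ for a bad one. Suppose that $X\in\{1,2\}$ and $U\in\{1,2,3\}$ are independent and uniform, with
\[
\tau^*(1,\cdot)=(1,\tfrac13,-1),\qquad \tau^*(2,\cdot)=(1,-\tfrac23,0).
\]
The unassisted manager hires when $U=1$. At either value of $X$ she earns $1/3$, while automation earns $1/9$. The triage rule of \citet{raghu}, which is also the basic maximin rule of \citet{ms}, therefore always stays silent. Yet telling her $X$ would gain $\gamma=1/18$.
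\end{exm}

\section{Complementarity under Monotonic Responses}
\label{sec:mon}

\citet{ms} impose monotonicity on a given class of rules. In this section we impose it on all rules, up to the names of the recommendations. It then becomes a property of the environment.

\begin{asm}[Monotonic response to every rule]
\label{asm:mon}
If a three-valued rule $f$ sends each value with positive probability at each $x$, then its values can be labeled so that $D_f(0)\le D_f(\Neutral)\le D_f(1)$.
\end{asm}

\begin{exm}[Monotone environments]
In a hiring problem, suppose that $X$ and $U$ are independent given the applicant's ability. Then every $S(\mu)$ is an upper level set of the likelihood ratio of $U$, so the assumption holds. It also holds if $X$ and $U$ are real and affiliated and $\tau^*$ is nondecreasing. In that case, conditioning on $R$ preserves affiliation, so that $\E[\tau^*\mid R,U]$ is nondecreasing in $U$ \citep[Theorem~5]{mw}.
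\end{exm}

\begin{thm}[Complementarity under monotonicity]
\label{thm:mon}
\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{asm:mon}, for all $k\ge3$ and $\eta\in(0,1)$,
\[
\gamma_k\ge\frac{(k-2)(\gamma-\eta)}{k-1+2\ln(1/\eta)}.
\]
In particular, $\gamma_3\ge\gamma/(4\ln(2e/\gamma))$ whenever $\gamma>0$.
\item Let $\Phi_k(\gamma)$ be the infimum of $\gamma_k$ over environments that satisfy Assumption~\ref{asm:mon} and have potential complementarity $\gamma$. Then $\Phi_2(\gamma)=0$ for all small $\gamma$, and for each fixed $k\ge3$,
\[
\Phi_k(\gamma)=(1+o(1))\,\frac{k-2}{2}\cdot\frac{\gamma}{\ln(1/\gamma)}\qquad\text{as }\gamma\to0.
\]
\end{enumerate}
\end{thm}

All proofs are in Appendix~\ref{sec:proofs}. Under monotonicity, the decision-maker ranks her types in the same order under every rule, and the rule only moves her cutoff. On a suitable scale, the payoff at each $x$ is concave in that cutoff. Only logarithmically many orders of magnitude of the cutoff matter, and one recommendation can serve one of them.

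The three-valued rule behind the bound has a familiar form. If the algorithm is the stronger agent, it recommends the automated decision, except where one particular human cutoff does better. There it stays silent. This differs from triage in the choice of cutoff: triage uses the unassisted one, whereas our rule uses the fact that silence can move it.

\section{Characterizing Complementarity with the Response Dimension}
\label{sec:dim}

Monotonicity fails when different recommendations make the decision-maker rank her types differently. We now measure how far her responses can vary.

\subsection{Dependence on the Rule}

\begin{dfn}[Response dimension]
Let $\Resp=\{S(\mu):\mu\text{ has full support on }\X\}$. The \emph{response dimension} is the VC dimension of $\Resp$, that is, the largest size of a set $B\subseteq\U$ such that every subset of $B$ equals $S\cap B$ for some $S\in\Resp$.
\end{dfn}

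In words, it is the largest number of types whose decisions the designer can set to any pattern by changing the meaning of one recommendation.

\begin{exm}[Bounded response dimension]
Under Assumption~\ref{asm:mon}, the sets in $\Resp$ are nested and the dimension is at most one. If the types split into $d$ groups, such as $d$ kinds of managers, with nested responses in each, it is at most $d$. It is also at most $d$ if $X$ is independent of $(U,Y(0),Y(1))$ given a latent state with $d$ values, since the $g_x$ then span at most $d$ dimensions.
\end{exm}

\subsection{Guarantees under Arbitrary Dependence}

\begin{thm}[Complementarity from bounded response dimension]
\label{thm:dim}
There is a universal constant $C_0$ with the following property. For $d\ge1$ and $\varepsilon\in(0,1]$, let
\[
K_d(\varepsilon)=\Big(\frac{C_0\,d}{\varepsilon}\,\ln^2\frac{ed}{\varepsilon}\Big)^{d}.
\]
In every environment of response dimension at most $d$:
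\begin{enumerate}
\item Some rule with at most $K_d(\varepsilon)$ values has value at least $V^*-\varepsilon$.
\item If $\gamma>0$, then $\gamma_3\ge\gamma/(4K_d(\gamma/2))$. A menu of three nested sets achieves this bound.
\end{enumerate}
\end{thm}

A message of $O(d\log(ed/\varepsilon))$ bits is thus nearly as useful as all of $X$. Since the menu in (ii) is nested, that guarantee never needs the decision-maker to defy a recommendation. She only has to choose her active decision and whether to comply.

The difficulty in the proof is that $X$ and $U$ may be strongly dependent. Two responses that agree for almost all types can then disagree on exactly the types that occur at a given $x$. We show that this cannot matter at many unrelated places. Otherwise, pooling the corresponding cases would steer many types separately, and the response dimension would be large.

Theorems~\ref{thm:mon}(i) and~\ref{thm:dim} only need their hypotheses conditional on any covariates that both agents observe. The problem separates across values of such covariates, and the inequalities \eqref{eq:monlinear} and \eqref{eq:dimlinear} in the proofs can be averaged over them.

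\begin{prop}[Limits of the guarantee]
\label{prop:tight}
\leavevmode
\begin{enumerate}
\item For all $d,k\ge1$, some environment of response dimension at most $d$ has $V^*-V_k\ge k^{-1/d}/34$.
\item There are environments of response dimension one with arbitrarily small $\gamma>0$ and $\gamma_3\le3\gamma^2$.
\item For each $n\ge2$, there are a constant $C_n$ and environments of response dimension at most $1+n(n+1)/2$ with arbitrarily small $\gamma>0$ and $\gamma_3\le C_n\gamma^{(n+2)/3}$.
\end{enumerate}
\end{prop}

The exponent in Theorem~\ref{thm:dim}(i) is therefore optimal for every $d$. The exponent $d+1$ in Theorem~\ref{thm:dim}(ii) is optimal for $d=1$. For larger $d$, we only show that the optimal exponent lies between a multiple of $\sqrt d$ and $d+1$.

\subsection{A Necessary and Sufficient Condition}

We call a class of environments \emph{closed} if it is preserved by two operations. The first replaces $X$ by a garbling, that is, a function of $X$ and independent noise. The second restricts the population to an event $\{X\in\X',\,U\in\U'\}$ of positive probability. After either operation, outcomes are rescaled so that $\E|\tau^*|=1$, unless $\tau^*$ vanishes. By Lemma~\ref{lem:onto} below, neither operation raises the response dimension.

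\begin{thm}[Characterization]
\label{thm:char}
For a closed class of environments, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The response dimension is bounded on the class.
\item $V^*-V_k\to0$ uniformly on the class as $k\to\infty$.
\item For every $c>0$, $\gamma_3$ is bounded away from zero on the environments with $\gamma\ge c$.
\item For some $k$, $\gamma_k$ is bounded below by a positive constant on the environments with $\gamma\ge1/4$.
\end{enumerate}
\end{thm}

Hence, if any fixed scale of scores guarantees complementarity on such a class, then so do the three values $0$, $\Neutral$, and $1$.

\subsection{Misaligned and Imperfect Decision-Makers}
\label{sec:mis}

Our upper bounds on $V_k$ apply to any behavior. The value guaranteed by a menu is obtained by anyone who does, on average, at least as well as by following that menu. The approximation result also extends to a decision-maker with different preferences, provided that she is rarely close to indifferent.

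\begin{prop}[Coarsening under misalignment]
\label{prop:mis}
Suppose the decision-maker responds optimally for her own treatment effect $\tilde\tau(X,U)$, where $\E|\tilde\tau|\le1$ and the resulting response dimension is at most $d$. Let $R$ be a recommendation with any finite number of values, and let $\tilde m=\E[\tilde\tau\mid R,U]$. Then $R$ can be replaced by a function of $R$ with at most $K_d(\varepsilon)$ values so that, for every $t>0$, her decision changes with probability at most $\P(|\tilde m|\le t)+\varepsilon/t$.
\end{prop}

If $|\tau^*|\le1$, the designer's value changes by no more than this probability.

\section{Designing Recommendations from Experiments without Invariance}
\label{sec:data}

The rules above depend on the distribution of $U$. We now consider a designer who knows only the distribution $\P_X$ of $X$ and a bound $d\ge1$ on the response dimension, but who can experiment.

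To \emph{deploy} a distribution $\mu$ is to use the two-valued rule that flags a case with probability proportional to $\mu(x)/\P_X(x)$. The flag then has meaning $\mu$. With $y(x)=\E[Y(0)\mid X=x]$, the mean outcome among flagged cases with $X=x$ is $y(x)+g_x(S(\mu))$. Among all flagged cases it is the convex function
\[
v(\mu)=\sum_x\mu(x)y(x)+\|g_\mu^+\|.
\]
Both are means of realized outcomes, so the designer needs no counterfactual labels.

\begin{alg}[Intent to treat without invariance]
\label{alg:itt}
Given $k\ge2$ and $\varepsilon\in(0,1)$, let $N=\lceil k^2d/\varepsilon^2\rceil$ and $M=\lceil(d+1)/\varepsilon\rceil$. Draw $x_1,\dots,x_N$ independently from $\P_X$.
\begin{enumerate}[label=\arabic*.]
\item Deploy every distribution $\nu$ that is supported on at most $d+1$ of these points and whose probabilities are multiples of $1/M$. Record an estimate $\hat v(\nu)$ of $v(\nu)$.
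\item For $\mu$ supported on the sample, let $\check v(\mu)$ be the minimum of $\sum_j\lambda_j\hat v(\nu_j)$ over all ways of writing $\mu$ as a mixture $\sum_j\lambda_j\nu_j$ of deployed distributions. Partition $\{1,\dots,N\}$ into at most $k$ groups $I_r$, with empirical distributions $\mu_r$, so as to maximize $\sum_r|I_r|\,\check v(\mu_r)$.
\item Deploy $(1-\varepsilon)\mu_r+\varepsilon\P_X$ for each $r$, and record an estimate $\hat m_r(x)$ of the mean outcome among flagged cases with $X=x$. Return $\hat f(x)\in\argmax_r\hat m_r(x)$.
\end{enumerate}
\end{alg}

\begin{thm}[Learning with rule-dependent responses]
\label{thm:learn}
Suppose that $|\tau^*|\le1$, that the response dimension is at most $d$, and that every recorded estimate has error at most $\varepsilon$. For a universal constant $C$, Algorithm~\ref{alg:itt} deploys at most $(Ck^2/\varepsilon^3)^{d+1}$ rules and satisfies $\E[V(\hat f)]\ge V_k-C\varepsilon$.
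\end{thm}

The last step is an intent-to-treat comparison like that of \citet{ms}. The first two steps choose its arms so that the result competes with \emph{all} $k$-valued rules, each evaluated under the response it would induce. With $k=3$ and small $\varepsilon$, the algorithm therefore approaches the guarantees of Theorems~\ref{thm:mon} and~\ref{thm:dim}.

The theorem counts rules only. Flags in the first round can be rare, so the number of cases needed for accurate estimates does depend on $\P_X$. We also make no claim that the second step is computationally efficient.

\section{Conclusion}

This article determines when complementary information can be turned into complementary performance by a coarse recommendation. The deciding quantity is the dimension of the decision-maker's responses across rules. When it is bounded, three values guarantee complementarity and experiments can find a good rule. When it is unbounded on a closed class, no fixed number of values gives a guarantee. Under monotonicity, three values lose only a logarithmic factor, while two can lose everything. The best exponent for three values in dimension $d\ge2$ remains open, as does the smallest number of rules that a designer must deploy.

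\newpage
\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

\section{Proofs}
\label{sec:proofs}

Throughout, $C$ denotes a universal constant that may change from line to line. We use three standard facts about a family of subsets of a finite set with VC dimension at most $d$, where $d\ge1$. Fix a probability measure on the set and $t\in(0,1/2]$.
\begin{enumerate}[label=(F\arabic*)]
\item For $m\ge d$, the family has at most $(em/d)^d$ traces on any set of at most $m$ points \citep{sauer}.
\item There is a set of at most $C(d/t)\ln(1/t)$ points such that any two members with the same trace on it have a symmetric difference of measure at most $t$. This is the net theorem \citep{behw} applied to the symmetric differences, whose VC dimension is at most $10d$ by (F1).
\item There are at most $(C/t)^d$ members such that every member differs from one of them on a set of measure at most $t$ \citep{haussler}.
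\end{enumerate}

\subsection{Monotonic Responses}

\begin{lem}[Concave cutoffs]
\label{lem:concave}
Suppose Assumption~\ref{asm:mon} holds. There are concave, piecewise linear functions $W_x$ on $[0,1]$ such that:
\begin{enumerate}
\item for each $s$, one randomized response has expected value $W_x(s)$ at every $x$;
\item $\max W_x=\|g_x^+\|$ and $\max_s\E[W_X(s)]=\VH$;
\item $W_x(0)\ge0$, $W_x(1)\ge g_x(\U)$, and $\int_0^1|W_x'|\le\|g_x\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu$ and $\nu$ have full support. For small $c>0$, a rule can send two values with probabilities $c\mu(x)/\P_X(x)$ and $c\nu(x)/\P_X(x)$, and a third value otherwise. Hence $S(\mu)$ and $S(\nu)$ are nested. It follows that the sets $H_u=\{\mu\text{ of full support}:g_\mu(u)>0\}$ are nested too.

Let $\U_+$ consist of the types with $g_x(u)\ge0$ for all $x$. Let $u_1,\dots,u_m$ be the types for which $g_x(u)$ takes both strict signs, ordered so that $H_{u_1}\supseteq\dots\supseteq H_{u_m}$. These sets are nonempty. All remaining types have $g_x(u)\le0$ for all $x$. If $m=0$, take $W_x\equiv g_x(\U_+)$.

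Otherwise, let $\mu$ be any distribution with $g_\mu(u_{i+1})\ge0$. Every proper mixture of $\mu$ with a point of $H_{u_{i+1}}$ lies in $H_{u_{i+1}}\subseteq H_{u_i}$, so $g_\mu(u_i)\ge0$ by continuity. By Farkas' lemma, there is $\lambda_i\ge0$ with $g_x(u_i)\ge\lambda_ig_x(u_{i+1})$ for all $x$. Since $g_x(u_i)<0$ for some $x$, we have $\lambda_i>0$. Choose positive $l_i$ that sum to one and satisfy $l_i=\lambda_il_{i+1}$. Then $g_x(u_i)/l_i$ is nonincreasing in $i$ for every $x$.

Cut $[0,1]$ into consecutive intervals of lengths $l_i$. Let $W_x(0)=g_x(\U_+)$, and give $W_x$ the slope $g_x(u_i)/l_i$ on the $i$th interval. The response in (i) treats $\U_+$, and treats $u_i$ with probability equal to the fraction of its interval that lies below $s$. For (ii), note that the positive slopes come first, both for $W_x$ and for $\E[W_X]$. Part (iii) is immediate.
\end{proof}

\begin{lem}[Few cutoffs]
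\label{lem:hardy}
For $x\in\X'\subseteq\X$, let $\phi_x$ be concave and piecewise linear on $[0,1]$ with $\phi_x(0)\ge0$. Let $\eta\in(0,1)$, $L=\ln(1/\eta)$, and $j\ge1$. There are $s_1,\dots,s_j$ with
\[
\E\Big[\max_i\phi_X(s_i)^+;\,X\in\X'\Big]\ge\frac{j}{j+L}\,\E\Big[\max\phi_X-\eta\int_0^1|\phi_X'|;\,X\in\X'\Big].
\]
\end{lem}

\begin{proof}
Let $t_x$ maximize $\phi_x$ on $[\eta,1]$. Since $(\phi_x')^-$ is nondecreasing,
\[
\phi_x(t_x)\ge\max\phi_x-\int_0^\eta(\phi_x')^-\ge\max\phi_x-\eta\int_0^1|\phi_x'|.
\]
Cut $[\eta,1]$ into $j$ intervals $[\alpha,\beta]$ with $\ln(\beta/\alpha)=L/j$, and assign each $x$ to one interval containing $t_x$. Concavity and $\phi_x(0)\ge0$ give $\phi_x'(s)\le\phi_x(s)^+/s$. For $x$ assigned to $[\alpha,\beta]$, therefore,
\[
\phi_x(t_x)\le\phi_x(\alpha)^++\int_\alpha^\beta\phi_x(s)^+\,\frac{ds}{s}.
\]
The right-hand side integrates $\phi_x^+$ against a measure of mass $1+L/j$ that is common to the group. Hence some single $s$ satisfies
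\[
\E[\phi_X(s)^+;\text{group}]\ge(1+L/j)^{-1}\,\E[\phi_X(t_X);\text{group}].
\]
Summing over the groups proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
(i) Let $L=\ln(1/\eta)$. We show, for each benchmark $V^0\in\{\VA,\VH\}$, that
\begin{equation}
\label{eq:monlinear}
V_k-V^0\ge\frac{k-2}{k-1+2L}\,\big(V^*-V^0-\eta\,\E|\tau^*|\big).
\end{equation}
In each case we split $\X$ into two parts and define $\phi_x$ as a gain over the benchmark.

For $\VA$, put never treating and always treating on the menu. On the part where $g_x(\U)\le0$, let $\phi_x=W_x$. On the other part, let $\phi_x(s)=W_x(1-s)-g_x(\U)$.

For $\VH$, put a maximizer $s_0$ of $\E[W_X]$ on the menu. On the part where $W_x$ has a maximizer in $[s_0,1]$, let $\phi_x(s)=W_x(s_0+(1-s_0)s)-W_x(s_0)$. On the other part, let $\phi_x(s)=W_x(s_0-s_0s)-W_x(s_0)$.

In both cases $\phi_x$ is concave, $\phi_x(0)\ge0$, $\E[\max\phi_X]=V^*-V^0$, and $\E\int|\phi_X'|\le\E|\tau^*|$. Within each part, a value of $s$ corresponds to the same cutoff for all $x$. Let $\Gamma_1\ge\Gamma_2$ be the positive parts of the expectations on the right of Lemma~\ref{lem:hardy} for the two parts. Give them $j_1=\lceil(k-2)/2\rceil$ and $j_2=\lfloor(k-2)/2\rfloor$ further cutoffs, respectively. Randomized responses cannot beat optimal ones, so
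\[
V_k-V^0\ge\frac{j_1\Gamma_1}{j_1+L}+\frac{j_2\Gamma_2}{j_2+L}
\ge\frac{j_1\Gamma_1+j_2\Gamma_2}{j_1+L}
\ge\frac{(k-2)(\Gamma_1+\Gamma_2)}{k-1+2L}.
\]
This proves \eqref{eq:monlinear}. The claim follows by taking the larger benchmark, and the bound for $k=3$ by taking $\eta=\gamma/2$.

(ii) The lower bound follows from (i) with $\eta=\gamma/\ln(1/\gamma)$. Also, $\gamma_2\ge0$ by \eqref{eq:menu}. For the upper bound, fix $\rho\in(0,1)$ and $n\ge1$. Let $t_i=\rho^i/2$ for $0\le i\le n$, and set
\[
\phi_i(s)=\min\Big\{\frac{s}{t_i},\,\frac{t_{i-1}-s}{t_{i-1}-t_i}\Big\}\quad(1\le i\le n),
\qquad A=\sum_{i=1}^n\frac1{t_i}.
\]
Let $\X$ index the $2n+2$ concave functions $\psi_x(s)$ given by $\phi_i(s)$, $\phi_i(1-s)$, $-As$, and $-A(1-s)$. Let $\U$ consist of the intervals into which the points $t_i$ and $1-t_i$ cut $[0,1]$. Let $a(x,u)$ be the increment of $\psi_x$ over $u$, and let $\sigma=\sum_{x,u}|a(x,u)|$. Define the environment by $\P(x,u)=|a(x,u)|/\sigma$ and $\tau^*=\operatorname{sign}a$.

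Nonnegative combinations of the $\psi_x$ are concave, so every $S(\mu)$ is an initial segment $[0,s]$, and Assumption~\ref{asm:mon} holds. Since $\max\{\psi_x(0),\psi_x(1)\}=0$ for all $x$, a menu of segments with endpoints $s_1\le\dots\le s_k$ has value $\VA+\sigma^{-1}\sum_x\max_j\psi_x(s_j)$.

The function $\sum_i\phi_i^+$ vanishes on $[1/2,1]$ and is at most $As$. It is linear between the breakpoints and equals $\sum_{1\le i\le j}\rho^{j-i}\le1/(1-\rho)$ at $t_j$. Thus
\[
\Psi(s):=\sum_i\big(\phi_i(s)^++\phi_i(1-s)^+\big)\le\min\Big\{\frac1{1-\rho},\,As,\,A(1-s)\Big\}.
\]
For $k\ge2$ it follows that
\[
\sum_x\max_j\psi_x(s_j)\le\sum_{j=1}^k\Psi(s_j)-As_1-A(1-s_k)\le\frac{k-2}{1-\rho}.
\]
In particular, $\VH\le V_2=\VA$. Potential complementarity is therefore $\gamma^{(n)}=2n/\sigma$, and
\[
\frac{\gamma_k}{\gamma^{(n)}}\le\frac{k-2}{2n(1-\rho)}.
\]

Since $|\phi_i'|\le1/((1-\rho)t_i)$, we have $2A\le\sigma\le2A+2A/(1-\rho)$. Hence $\ln(1/\gamma^{(n)})\sim n\ln(1/\rho)$. Given a small $\gamma$, take the largest $n$ with $\gamma^{(n)}\ge\gamma$ and multiply outcomes by $\gamma/\gamma^{(n)}$. This gives $\Phi_2(\gamma)=0$. Because $\gamma>\gamma^{(n+1)}$, it also gives
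\[
\limsup_{\gamma\to0}\frac{\Phi_k(\gamma)\ln(1/\gamma)}{\gamma}\le\frac{k-2}{2}\cdot\frac{\ln(1/\rho)}{1-\rho}.
\]
Letting $\rho\to1$ completes the proof.
\end{proof}

\subsection{The Response Dimension}

Let $\Cone$ be the convex cone generated by the vectors $g_x$, and let $\Cone_1=\{g\in\Cone:\|g\|\le1\}$.

\begin{lem}[Shattering]
\label{lem:onto}
For a nonempty $B\subseteq\U$, the following are equivalent: (a) $\Resp$ shatters $B$; (b) $\Cone$ projects onto $\R^B$; (c) every pattern of strict signs on $B$ is attained by a vector in $\Cone$.
\end{lem}

\begin{proof}
Clearly (b) implies (c). Strict signs survive a small perturbation to full support, so (c) implies (a). Suppose that (a) holds and (b) fails. Then some nonzero $z\in\R^B$ has $z\cdot g\ge0$ for all $g\in\Cone$. Choose $\mu$ of full support with $S(\mu)\cap B=\{u:z_u<0\}$. Every term of $z\cdot g_\mu$ is nonpositive, and it is negative where $z_u<0$. Hence $z\ge0$ and $z\cdot g_\mu=0$. Full support then forces $z\cdot g_x=0$ for all $x$. No response can therefore contain all of $B$, which contradicts (a).
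\end{proof}

Garbling $X$ replaces $\Cone$ by a subcone, and restricting the population replaces it by a coordinate projection of a subcone. By (b), neither raises the response dimension.

\begin{lem}[Selection]
\label{lem:select}
For each $u\in B\subseteq\U$, let $h_u\in\R^{\U}$ be nonnegative with $\|h_u\|\le b$, and let $\omega(u)\in(0,2b]$. There is $J\subseteq B$ with $|J|\ge\omega(B)/(4b)$ and
\[
\sum_{u\in J\setminus\{v\}}h_u(v)<\omega(v)\qquad\text{for all }v\in J.
\]
\end{lem}

\begin{proof}
Select each $u$ independently with probability $\pi_u=\omega(u)/(2b)$. Then discard all selected $v$ for which the inequality fails on the selected set. By Markov's inequality, the expected number discarded is at most
\[
\sum_v\frac{\pi_v}{\omega(v)}\sum_{u\ne v}\pi_uh_u(v)\le\frac1{2b}\sum_u\pi_u\|h_u\|\le\frac12\sum_u\pi_u.
\]
The remaining set satisfies the inequalities and has expected size at least $\omega(B)/(4b)$.
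\end{proof}

The next lemma is the key step. Define the two envelopes of the cone and their minimum by
\[
F_+(u)=\max_{g\in\Cone_1}g(u),\qquad F_-(u)=\max_{g\in\Cone_1}\big({-g(u)}\big),\qquad w(u)=\min\{F_+(u),F_-(u)\}.
\]
All three lie in $[0,1]$. Either envelope can have arbitrarily large total mass, even in dimension one. Their minimum cannot.

\begin{lem}[Envelopes of a cone]
\label{lem:envelope}
If the response dimension is at most $d$, then:
\begin{enumerate}
\item $w(\U)\le8d$;
\item for all $g\in\Cone_1$ and $\Lambda>0$, the set $B=\{u:g(u)>0,\ F_-(u)\ge\Lambda g(u)\}$ has $g(B)\le8d/\Lambda$.
\end{enumerate}
Both statements remain true for the cone obtained by negating any fixed set of coordinates.
\end{lem}

\begin{proof}
Let $p_u,n_u\in\Cone_1$ satisfy $p_u(u)=F_+(u)$ and $n_u(u)=-F_-(u)$.

(i) Apply Lemma~\ref{lem:select} on $\{w>0\}$ with $\omega=w$, $h_u=|p_u|+|n_u|$, and $b=2$. It gives $|J|\ge w(\U)/8$. Given signs on $J$, add up $p_u$ over the positive positions and $n_u$ over the negative ones. At $v\in J$, the term indexed by $v$ has the desired sign and magnitude at least $w(v)$. The other terms have total magnitude less than $w(v)$. All strict sign patterns thus occur, and $|J|\le d$ by Lemma~\ref{lem:onto}.

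(ii) Apply Lemma~\ref{lem:select} on $B$ with $\omega=\Lambda g/2\le1/2$, $h_u=|n_u|$, and $b=1$. It gives $|J|\ge\Lambda g(B)/8$. For $J'\subseteq J$, consider the vector $\frac\Lambda2g+\sum_{u\in J'}n_u\in\Cone$. At $v\in J\setminus J'$ it exceeds $\omega(v)-\omega(v)=0$. At $v\in J'$ it is less than $\omega(v)-2\omega(v)+\omega(v)=0$. Again $|J|\le d$.

The argument used only that no $d+1$ coordinates carry all strict sign patterns. Negating coordinates preserves this property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
(i) Define the loss of a response $S$ at a vector $g$ by
\[
\ell(g,S)=\|g^+\|-g(S)=\sum_{u\notin S}g(u)^++\sum_{u\in S}g(u)^-.
\]
We construct a menu of $k\le K_d(\varepsilon)$ sets with
\begin{equation}
\label{eq:dimlinear}
V^*-V_k\le\E\Big[\min_r\ell(g_X,S_r)\Big]\le\varepsilon\,\E|\tau^*|.
\end{equation}

\emph{Step 1: Normalization.} We may assume that $\E\|g_X\|=\E|\tau^*|$ is positive. Let $G$ equal $g_x/\|g_x\|$ with probability proportional to $\P_X(x)\|g_x\|$. By homogeneity, we need $\E[\min_r\ell(G,S_r)]\le\varepsilon$.

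Let $\Cone_1^\circ$ be the convex set of vectors in $\Cone_1$ that are combinations of the $g_x$ with all coefficients positive. For such $g$, the set $T(g)=\{g>0\}$ belongs to $\Resp$. The loss is $1$-Lipschitz in $g$. After moving $G$ by at most $\varepsilon/3$ toward a point of $\Cone_1^\circ$, we may assume that $G\in\Cone_1^\circ$, and aim for expected loss $2\varepsilon/3$.

At every $u$ with $F_+(u)>F_-(u)$, negate coordinate $u$ in all vectors and reverse the membership of $u$ in all responses, including the sets $T(g)$. This preserves losses, $w$, and VC dimension. We keep the same notation for the transformed objects. Now
\[
g\le w\ \text{ on }\Cone_1,\qquad \{g>0\}\subseteq T(g)\subseteq\{g\ge0\}\ \text{ on }\Cone_1^\circ.
\]
For each $u$, the conditions $u\in T(g)$ and $u\notin T(g)$ both define convex subsets of $\Cone_1^\circ$.

\emph{Step 2: The menu.} Let $\Lambda=\lceil24d/\varepsilon\rceil$ and $\delta=\varepsilon/(9+6\ln\Lambda)$. By Lemma~\ref{lem:envelope}(i) and (F2) with $t=\delta/(8d)$, there is a set of at most $C(d^2/\delta)\ln(8d/\delta)$ types such that
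\begin{equation}
\label{eq:cell}
w\big(T(g)\,\triangle\,T(g')\big)\le\delta
\end{equation}
whenever $T(g)$ and $T(g')$ have the same trace on it. (If $w=0$, this is trivial.) Partition $\Cone_1^\circ$ into cells according to this trace. The cells are convex. By (F1), their number is at most $(C(d/\delta)\ln(8d/\delta))^d$, which is at most $K_d(\varepsilon)$ for a large enough $C_0$.

Condition on $G$ lying in a given cell of positive probability. Its conditional mean $\bar g$ lies in the same cell. We assign to this cell the response
\[
S=T(\bar g)\cap\U',\qquad \U'=\{u:w(u)>0,\ F_-(u)\le\Lambda w(u)\},
\]
and bound the two parts of $\ell(G,S)$. All probabilities below are conditional on the cell.

\emph{Step 3: Forgone gains.} If $G(u)>0$ and $u\notin\U'$, then $w(u)\ge G(u)>0$, and so $F_-(u)>\Lambda G(u)$. By Lemma~\ref{lem:envelope}(ii), such types contribute at most $8d/\Lambda$. If $G(u)>0$ and $u\notin T(\bar g)$, then $u\in T(G)\triangle T(\bar g)$. By \eqref{eq:cell} and $G\le w$, such types contribute at most $\delta$. Hence
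\[
\sum_{u\notin S}G(u)^+\le8d/\Lambda+\delta.
\]

\emph{Step 4: Harm.} For $u\in S$, let $Z_u=G(u)^-/w(u)\in[0,\Lambda]$. Since $\bar g(u)\ge0$, we have $\E[Z_u]\le\E[G(u)^+]/w(u)\le1$. Fix an integer $j\ge1$ and write $p=\P(Z_u>j-1)$, so that $(j-1)p\le1$.

Let $\hat G$ be the average of $j$ independent copies of $G$. Every copy is at most $w(u)$ at $u$. So if even one copy has $Z_u>j-1$, then $\hat G(u)<0$ and $u\notin T(\hat G)$. The second-moment inequality for the number of such copies gives
\[
\P\big(u\notin T(\hat G)\big)\ge\frac{(jp)^2}{jp+j(j-1)p^2}\ge\frac{jp}{2}
\]
when $p>0$, and the outer inequality is trivial when $p=0$. By convexity, $\hat G$ always lies in the cell of $\bar g$. Taking expectations in \eqref{eq:cell} therefore yields
\[
\sum_{u\in S}w(u)\,\P(Z_u>j-1)\le\frac{2\delta}{j}.
\]
Since $\E[Z_u]\le\sum_{j=1}^{\Lambda}\P(Z_u>j-1)$, summing over $j$ gives
\[
\E\Big[\sum_{u\in S}G(u)^-\Big]\le2\delta(1+\ln\Lambda).
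\]
The expected loss in each cell is thus at most $8d/\Lambda+\delta(3+2\ln\Lambda)\le2\varepsilon/3$. This proves \eqref{eq:dimlinear}.

(ii) Apply (i) with $\varepsilon=\gamma/2$ to obtain a menu $S_1,\dots,S_k$. Let $\underline S=S(\P_X)$ be the unassisted response. Put $b(x)=g_x(\U)^+$ if $\VA\ge\VH$, and $b(x)=g_x(\underline S)$ otherwise. Then $\E[\max_rg_X(S_r)-b(X)]\ge\gamma/2$, so some $r$ has
\[
\E\big[(g_X(S_r)-b(X))^+\big]\ge\frac{\gamma}{2k}.
\]
In the first case, the menu consisting of the empty set, $S_r$, and $\U$ gains this much over $\VA$. In the second case,
\[
g_x(S_r)-b(x)=\big[g_x(\underline S\cap S_r)-b(x)\big]+\big[g_x(\underline S\cup S_r)-b(x)\big].
\]
Hence the menu $\underline S\cap S_r\subseteq\underline S\subseteq\underline S\cup S_r$ gains at least $\gamma/(4k)$ over $\VH$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Write $[m]=\{1,\dots,m\}$. In all three constructions, $X$ and $U$ are independent.

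(i) Let $m=\lceil16k^{1/d}\rceil$. Let $X$ be uniform on $[m]^d$ and $U=(i,t)$ uniform on $[d]\times[m]$. Set $\tau^*=1$ if $t\le X_i$ and $\tau^*=-1$ otherwise. Every $S(\mu)$ has the form $\{(i,t):t\le z_i\}$ with $z\in[m]^d$, so the response dimension is at most $d$. The loss of this response at $x$ is $\|x-z\|/(dm)$. At most $2^d\binom{2d}{d}\le8^d$ integer points lie within distance $d$ of $z$. For any $k$ such responses, at least half of all $x$ therefore have loss above $1/m$ under each of them. Thus $V^*-V_k\ge1/(2m)\ge k^{-1/d}/34$.

(ii) Let $X$ and $U$ be uniform on $[m]$ with $m\ge2$. Set $\tau^*=1$ if $X=U$ and $\tau^*=-1$ otherwise. Then $S(\mu)=\{u:\mu(u)>1/2\}$ has at most one element, and the response dimension is one. Moreover, $\VH=\VA=0$, $V^*=1/m$, and $V_3\le3/m^2$.

(iii) First let $X$ and $U$ be uniform on the Euclidean unit ball of $\R^n$, with $\tau^*=\theta^2-\langle X,U\rangle^2$ for a small $\theta>0$. Constants $c_n,C_n>0$ depend only on $n$. We have
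\[
V^*\ge\tfrac34\theta^2\,\P(|\langle X,U\rangle|\le\theta/2)\ge c_n\theta^3.
\]
Suppose that $\E[\tau^*;X\in A,U\in B]>0$. Let $\Sigma_A$ and $\Sigma_B$ be the conditional second-moment matrices on $A$ and $B$. Then $\operatorname{tr}(\Sigma_A\Sigma_B)<\theta^2$, so $\det\Sigma_A\det\Sigma_B\le(\theta^2/n)^n$ by the inequality of arithmetic and geometric means. By Markov's inequality, at least half of $A$ lies in the ellipsoid $\{x:x^\top\Sigma_A^{-1}x\le2n\}$. Hence $\P(X\in A)\le C_n\sqrt{\det\Sigma_A}$, and likewise for $B$. Since $\tau^*\le\theta^2$, it follows that
\[
\E[\tau^*;X\in A,U\in B]\le C_n\theta^{n+2}\qquad\text{for all }A,B.
\]

Now round $X$ and $U$ toward zero on a fine grid, and evaluate $\tau^*$ at the rounded points. By uniform continuity, both bounds persist with different constants. The $g_x$ lie in a space of dimension $1+n(n+1)/2$, which bounds the response dimension by Lemma~\ref{lem:onto}. By \eqref{eq:menu}, $V_3$ is a sum over three rectangles, so $\VH,\VA\le V_3\le3C_n\theta^{n+2}$. For small $\theta$ we thus have $\gamma\ge c_n\theta^3/2$, and the claim follows.
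\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
By Theorem~\ref{thm:dim}, (a) implies (b) and (c). Each of these implies (d). Suppose that (a) fails, and fix $m$. By Lemma~\ref{lem:onto}, the cone of some environment in the class projects onto $\R^B$ for a set $B$ of $m$ types. For each $\sigma\in\{-1,1\}^B$, choose $q_\sigma\ge0$ with
\[
\sum_x\P_X(x)\,q_\sigma(x)\,g_x(u)=\sigma_u\qquad\text{for all }u\in B.
\]
For small $c>0$, garble $X$ into $X'$, which equals $\sigma$ with probability $cq_\sigma(X)$ and a further symbol $*$ otherwise. Restrict the population to $\{X'\ne*,\,U\in B\}$ and rescale. The resulting environment is in the class and satisfies
\[
\P(X'{=}\sigma,U{=}u)\,\tau^*(\sigma,u)=\frac{\sigma_u}{m2^m}.
\]
Hence $V^*=1/2$. For uniformly random $\sigma$, each variable $m^{-1}\sum_{u\in S}\sigma_u$ is centered and sub-Gaussian with variance proxy at most $1/m$. By \eqref{eq:menu}, $V_k\le\sqrt{2\ln k/m}$ for every $k$. Also $0\le\VH,\VA\le V_2$. As $m\to\infty$, we obtain $\gamma\to1/2$ and $\gamma_k\to0$ for every fixed $k$, so (d) fails.
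\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mis}]
Consider the environment with $R$ in place of $X$ and conditional treatment effect $\tilde m$. It is a garbling, so its response dimension is at most $d$, and $\E|\tilde m|\le1$. Her decision $D$ under $R$ is the oracle decision in this environment. By Theorem~\ref{thm:dim}(i) and \eqref{eq:menu}, a function of $R$ with at most $K_d(\varepsilon)$ values induces a decision $D'$ with $\E[|\tilde m|\,\Ind[D\ne D']]\le\varepsilon$. Hence $\P(D\ne D',\,|\tilde m|>t)\le\varepsilon/t$.
\end{proof}

\subsection{Experiments}

\begin{lem}[Sparse meanings]
\label{lem:sparse}
If the response dimension is at most $d$, every distribution $\mu$ is a mixture $\sum_j\lambda_j\nu_j$ of distributions with at most $d+1$ support points each, such that $v(\mu)=\sum_j\lambda_jv(\nu_j)$.
\end{lem}

\begin{proof}
Consider the polytope of distributions $\nu$ with $g_\nu\ge0$ on $S(\mu)$ and $g_\nu\le0$ elsewhere. It contains $\mu$, and $v$ is linear on it. It therefore suffices to bound the support $I$ of a vertex $\nu$. The tight constraints $g_\nu(u)=0$, together with $\sum_x\nu(x)=1$, have rank $|I|$ on $\R^I$. Hence there is a set $B$ of $|I|-1$ types such that the linear map $q\mapsto(\sum_{x\in I}q(x)g_x(u))_{u\in B}$ is onto and sends $\nu$ to zero. Small perturbations of $\nu$ in $\R^I$ stay positive and produce every strict sign pattern on $B$. By Lemma~\ref{lem:onto}, $|I|-1\le d$.
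\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The number of deployed rules is at most
\[
\binom{N}{d+1}\binom{M+d}{d}+k\le(Ck^2/\varepsilon^3)^{d+1}.
\]
Since $|\tau^*|\le1$, we have $\|g_\mu-g_\nu\|\le\|\mu-\nu\|$ for all $\mu$ and $\nu$.

\emph{Step 1: The first round determines $v$ on the sample.} Convexity of $v$ gives $\check v\ge v-\varepsilon$. For an upper bound, split $\mu$ as in Lemma~\ref{lem:sparse}. For each component $\nu$, the polytope
\[
\Big\{z:\lfloor M\nu\rfloor\le z\le\lceil M\nu\rceil,\ \sum_xz(x)=M\Big\}
\]
has integer vertices. So $\nu$ is a mixture of deployed distributions, each within distance $(d+1)/M\le\varepsilon$ of it. This mixture preserves the linear part of $v$ and changes the other part by at most $\varepsilon$. Adding the estimation error gives $\check v\le v+2\varepsilon$.

For a partition $I$ of the sample, write $H(I)=\sum_r(|I_r|/N)\|g_{\mu_r}^+\|$. The linear part of $v$ contributes the same amount to every partition. The chosen partition $\hat I$ therefore satisfies $H(\hat I)\ge\max_IH(I)-3\varepsilon$.

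\emph{Step 2: Uniform convergence.} Let $\mathcal H$ consist of the functions $h(x)=\max_{r\le k}g_x(S_r)$ with all $S_r\in\Resp$. They are bounded by one, and any two of them satisfy
\[
(h(x)-h'(x))^2\le\sum_r\P(U\in S_r\triangle S_r'\mid X=x).
\]
For a distribution $Q$ on $\X$, apply (F3) at radius $t^2/k$ to the measure $\sum_xQ(x)\P(U\in\cdot\mid X=x)$. This covers $\mathcal H$ by $(Ck/t^2)^{kd}$ balls of radius $t$ in $L^2(Q)$. Let $\Delta$ be the largest absolute difference between the sample mean and the population mean over $\mathcal H$. The uniform entropy bound \citep[Theorem~2.14.1]{vw} gives
\[
\E[\Delta]\le\frac{C}{\sqrt N}\int_0^1\sqrt{1+kd\ln(Ck/t^2)}\,dt\le C\varepsilon.
\]

\emph{Step 3: The returned rule.} Since $\Resp$ is finite and distributions of full support are dense, every $\mu$ has an optimal response in $\Resp$. Hence $V_k=\E[h^*(X)]$ for some $h^*\in\mathcal H$. Partitioning the sample by the index that attains the maximum in $h^*$ shows that $\max_IH(I)\ge V_k-\Delta$.

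Let $\mu_r'$ be the distributions deployed in the last step, and let $\hat S_r=S(\mu_r')\in\Resp$. The loss of $\hat S_r$ is zero at $g_{\mu_r'}$ and is $1$-Lipschitz, so it is at most $2\varepsilon$ at $g_{\mu_r}$. The function $\hat h(x)=\max_rg_x(\hat S_r)$ therefore has sample mean at least $H(\hat I)-2\varepsilon$. It lies in $\mathcal H$, so its population mean is at least $V_k-5\varepsilon-2\Delta$.

Finally, $\hat m_r(x)$ is within $\varepsilon$ of $y(x)+g_x(\hat S_r)$, so $g_x(\hat S_{\hat f(x)})\ge\hat h(x)-2\varepsilon$. Under $\hat f$, the decision-maker does at least as well as by treating on $\hat S_r$ after value $r$. Thus $V(\hat f)\ge V_k-7\varepsilon-2\Delta$, and taking expectations completes the proof.
\end{proof}

\end{document}
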